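# Sharp dimension limits for dispersion selection in Gaussian-design double generalized linear models with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how fast the mean model of a double generalized linear model may grow before the dispersion variables can no longer be selected. The model has a linear mean with $p<n$ unrestricted coefficients, a log-linear dispersion with $q$ coefficients of bounded norm, and independent Gaussian covariates. The errors are normal, or a regular normal scale mixture with tail index $\nu$, such as Student's $t_\nu$. Put $m=n-p$ and $L=\log(en/m)$. The effective sample size $N$ for the dispersion is

- $m^2/n$ for $\nu\ge4$ and for normal errors,
- $n\{m/(nL)\}^{\nu/2}$ for $2<\nu<4$,
- $m/L^2$ for $\nu=2$,
- $m/L$ for $\nu<2$.

Suppose at most half of the dispersion coefficients are non-zero and the smallest of these has size $b$. Up to constants, consistent selection is possible exactly when $b^2N\to\infty$ and $b^2N\gtrsim\log q$. A polynomial-time rank procedure attains this limit without knowing the error law. We also obtain the minimax estimation rate when the error law and the sparsity are known and $N\to\infty$. Heavy tails help: for fixed $q$ and $b$, normal errors require $m\gg\sqrt n$, while Cauchy errors require only $m\gg\log n$. Linear rank statistics with bounded scores, such as Wilcoxon scores, are asymptotically pure noise when $m=o(\sqrt n)$.

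**KEYWORDS**

Double generalized linear models; diverging number of parameters; heavy tails; minimax lower bound; rank-based; variable selection

## 1. Introduction

Regression models are now routinely fitted with almost as many coefficients as observations. When the variability of the response is also of interest, a generalized linear model [1] is supplemented by a second regression for the dispersion. The result is a double generalized linear model (DGLM) [2]. Information on the dispersion must come from what is left after the mean has been fitted. It is therefore natural to ask how much needs to be left.

Variable selection in DGLMs has been studied by several authors. Xu et al. [3] used a penalized pseudo-likelihood with a diverging number of parameters, and Antoniadis et al. [4] treated proper dispersion models. Nguelifack and Kemajou-Brown [5] proposed weighted Wilcoxon scores with an adaptive Lasso penalty, in order to resist gross outliers. With $p$ mean parameters and $q$ dispersion parameters, they state consistency under $(p+q)^4/n\to0$ and the oracle property under $(p+q)^5/n\to0$. Daye et al. [6] and Kolar and Sharpnack [7] allow many more covariates, but rely on a sparse mean. For a dense mean with $p/n$ tending to a constant below one, Li and Yao [8] test for heteroscedasticity, and Zhou et al. [9] give exact asymptotics for Huber regression under heteroscedasticity. None of these works gives the largest dimension at which dispersion selection is possible.

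We find this limit in a Gaussian-design DGLM with identity link, for every $p<n$ and every tail index. The lower bounds hold for all procedures, and the upper bounds match them, logarithms included. The dimension condition of [5] turns out to be far from necessary for the dispersion. In our model the usual rates survive whenever $p/n$ stays below one. Beyond that point the answer depends on the tails, with transitions at two and at four moments. A few very large errors remain visible after the mean has been fitted, and the covariates of those observations reveal the dispersion model. We also show that linear rank statistics with bounded scores cannot exploit this.

For normal errors, the order $(n-p)^2/n$ is what the information matrix of residual maximum likelihood [10] suggests. A similar quadratic loss occurs when second moments are learned from many independently compressed vectors [11,12]. The main contribution here is the heavy-tailed range. The closest work we know is that of Gribonval et al. [13], who showed that second and fourth moments govern how well particular decoders reconstruct an i.i.d. vector from a fixed fraction of Gaussian measurements. Our problem is inference on the scales of such a vector, by any method and at any sampling fraction.

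Several tools are borrowed. The procedure combines instance optimality of $\ell_1$ minimization [14,15], a debiasing step as in [16], and inverse regression [17]. Reading scale changes from the frequency of extremes goes back at least to [18]. Bounding mutual information through a logarithmic Sobolev inequality is an idea of Efroimovich, developed in [19]. No result of [5] is used.

Section 2 describes the model and the rank statistics, and Section 3 states the theorems. Section 4 gives the algorithm. Examples appear in Section 5 and a discussion in Section 6. The proofs are collected in the Appendix.

## 2. Rank-based dispersion selection

### 2.1. Model and notation

We observe $(y_i,x_i,z_i)$, $i=1,\dots,n$, where

$$y_i=x_i^{\mathrm T}\theta+\eta_i,\qquad \eta_i=\phi_i^{1/2}\varepsilon_i,\qquad \log\phi_i=z_i^{\mathrm T}\beta. \tag{1}$$

Here $\theta\in\mathbb R^p$, $\beta\in\mathbb R^q$ and $1\le p<n$. All dimensions may change with $n$. This is the DGLM with identity link, constant variance function and logarithmic dispersion link. If the errors have no variance, $\phi_i$ is a squared scale.

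Let $X$ and $Z$ be the matrices with rows $x_i^{\mathrm T}$ and $z_i^{\mathrm T}$. We write $\|\cdot\|$ for the Euclidean norm and $J(\beta)$ for the support of $\beta$. The letter $g$ denotes a standard normal variable or vector, independent of everything else. For a fixed $R>0$, let

$$\mathcal B_k=\{\beta:\|\beta\|\le R,\ |J(\beta)|\le k\},\qquad 
\mathcal B_k(b)=\Big\{\beta\in\mathcal B_k:|J(\beta)|=k,\ \min_{j\in J(\beta)}|\beta_j|\ge b\Big\}.$$

We always assume $1\le k\le q$ and $0<kb^2\le R^2$.

### 2.2. Linear rank statistics

A *score vector* is a unit vector $a=a(X,y)\in\mathbb R^n$, possibly randomized, that is unchanged when $y$ is replaced by $y+Xt$. Its statistic is

$$Z^{\mathrm T}a=\sum_{i=1}^n a_iz_i. \tag{2}$$

If $\beta_j=0$ and the $j$th column of $Z$ is standard normal and independent of the other data, then the $j$th coordinate of (2) is exactly $N(0,1)$. This holds for every error law.

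The main example takes $a_i$ proportional to $\varphi\{R_i/(n+1)\}$. Here $\varphi$ is a score function, and $R_i$ is the rank of the $i$th absolute residual from a regression equivariant fit, with ties broken at random. We say that the scores are *$K$-bounded* if $\max_i|a_i|\le K/\sqrt n$. Wilcoxon scores are $\sqrt3$-bounded. They remain bounded, with a larger absolute constant, after multiplication by leverage weights in $[0,1]$ of which at least half equal one.

### 2.3. The effective sample size

Put $m=n-p$, $\delta=m/n$ and $L=\log(e/\delta)$. For a tail index $\nu\in(0,\infty]$, define

$$N=\begin{cases} m^2/n, & 4\le\nu\le\infty,\\ n(\delta/L)^{\nu/2}, & 2<\nu<4,\\ m/L^2, & \nu=2,\\ m/L, & 0<\nu<2.\end{cases} \tag{3}$$

In every case $c\,m^2/n\le N\le m/L$, where $c>0$ depends only on $\nu$. In particular, $N$ is of order $n$ when $\limsup p/n<1$.

## 3. Lower bounds and their attainment

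We work under three assumptions.

- **(A1)** All the $x_i$, $z_i$ and $\varepsilon_i$ are mutually independent. Moreover $x_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $z_i\sim N(0,I_q)$.
- **(A2)** The $\varepsilon_i$ have a fixed density $f$. Either $f$ is centred normal, and we set $\nu=\infty$, or the following holds for some $0<\nu<\infty$. The error has the law of $\sqrt W g$ for a random $W>0$, the density $f$ is continuously differentiable, and for all $x$,
$$c\le(1+|x|)^{\nu+1}f(x)\le C,\qquad |xf'(x)|\le Cf(x).$$
- **(A3)** The vector $\theta\in\mathbb R^p$ is unrestricted, and $\|\beta\|\le R$.

From now on, $c,C,\dots$ are positive constants that depend only on $f$ and $R$ and may change from line to line. The notation $\asymp$ means equality up to such constants.

**Remark 3.1:** Assumption A2 covers Student's $t_\nu$ and its mixtures with a centred normal law. The lower bounds allow a procedure to know $f$, $\Sigma$, $k$ and $b$. They also apply when there are further candidate variables for the mean and the $p$ relevant ones are disclosed.

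The first theorem limits every procedure.

**Theorem 3.1:** *Assume A1–A3.*

(a) *Let $k\le q/2$ and $0<\alpha<1/10$. If some selector $\widehat J$ satisfies*
$$\sup_{\theta\in\mathbb R^p,\ \beta\in\mathcal B_k(b)}P\{\widehat J\ne J(\beta)\}\le\alpha,$$
*then $b^2(N+1)\ge c\log(q/\alpha)$.*

(b) *Every estimator $\widehat\beta$ satisfies*
$$\sup_{\theta\in\mathbb R^p,\ \beta\in\mathcal B_k}P\left[\|\widehat\beta-\beta\|^2\ge c\min\left\{1,\frac{k\log(eq/k)}{N+1}\right\}\right]\ge\frac1{10}.$$

The next theorem shows that both bounds are attained. The selector $\widehat J_\alpha$ and the estimator $\widehat\beta$ are defined in Section 4. The selector uses only the data, the level $\alpha$ and auxiliary randomization. The estimator also uses $f$, $k$ and $R$.

**Theorem 3.2:** *Assume A1–A3.*

(a) *For every $n$, $P\{\widehat J_\alpha\not\subset J(\beta)\}\le\alpha$.*

(b) *There is a constant $C_1$ such that, if $\alpha=\alpha_n\to0$ and $b^2N\ge C_1\log(q/\alpha)$, then*
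$$\sup_{\theta\in\mathbb R^p,\ \beta\in\mathcal B_k(b)}P\{\widehat J_\alpha\ne J(\beta)\}\to0.$$

(c) *If $N\to\infty$, then uniformly over $\theta\in\mathbb R^p$ and $\beta\in\mathcal B_k$,*
$$\|\widehat\beta-\beta\|^2=O_p\left(\min\left\{1,\frac{k\log(eq/k)}{N}\right\}\right).$$

Thus, for $k\le q/2$, uniformly consistent selection is possible if $b^2N\to\infty$ and $b^2N\ge C\log q$. It is possible only if $b^2N\to\infty$ and $b^2N\ge c\log q$ for large $n$.

The last theorem shows what bounded scores lose.

**Theorem 3.3:** *Assume A1–A3, and let $a$ be any $K$-bounded score vector. The total variation distance between the law of $Z^{\mathrm T}a$ and $N(0,I_q)$ is at most*
$$CK\|\beta\|\,\frac{m}{\sqrt n}.$$

**Remark 3.2:** If $K$ is fixed and $m=o(\sqrt n)$, the whole vector $Z^{\mathrm T}a$ is asymptotically uninformative, whichever equivariant fit produced the residuals. For $\nu<4$ this range contains problems that Theorem 3.2 solves. Theorem 3.3 concerns statistics of the form (2). It is not a statement about the minimizer of the penalized criterion in [5].

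## 4. Implementation

### 4.1. Algorithm

Let $c_2$ and $c_3\le1$ be the absolute constants of Lemma A.4. Put
$$m'=\lfloor m\min(1/2,1/c_2)\rfloor,\qquad m''=m-m',\qquad m_0=\lfloor c_3m'/\log(en/m')\rfloor .$$

**Step 1** Let the rows of $U$ be an orthonormal basis of the orthogonal complement of the columns of $X$. Independently draw a uniform $m\times m$ orthogonal matrix $O$ and a standard Gaussian $m\times n$ matrix $G$. Set $A=(GG^{\mathrm T})^{1/2}OU$. Let $A'$ consist of the first $m'$ rows of $A$, and $A''$ of the remaining $m''$ rows.

**Step 2** Minimize $\|v\|_1$ subject to $A'v=A'y$. This gives the residuals of a least absolute deviation fit. Keep the $m_0$ entries of largest modulus, set the others to zero, and call the result $\tilde\eta$. If $m'=0$, take $\tilde\eta=0$.

**Step 3** Put $\tau=\|A''(y-\tilde\eta)\|/m''$. Let $\omega$ be the smallest integer power of two with $\omega\ge2\tau$. Form the pseudo-residuals
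$$w=\tilde\eta+\frac1{m''}A''^{\mathrm T}A''(y-\tilde\eta)+(\omega^2-\tau^2)^{1/2}g.$$

**Step 4** Let $S_1=\{i:|w_i|>\omega\}$ and $S_2=\{i:|w_i|>4\omega\sqrt L\}$. Compute
$$T^{(l)}=|S_l|^{-1/2}\sum_{i\in S_l}z_i,\qquad l=1,2,$$
with $T^{(l)}=0$ if $S_l$ is empty.

Each $S_l$ consists of the highest ranks of $|w_1|,\dots,|w_n|$. So $T^{(l)}$ is a rank statistic of the form (2), with a two-valued score and a data-driven cut.

The column space of $X$ is uniformly distributed, so $OU$ is a uniform matrix with orthonormal rows. By the polar decomposition, $A$ has independent $N(0,1)$ entries. It is independent of $(Z,\eta)$, and $Ay=A\eta$.

### 4.2. Choosing the tuning parameter

Take $\lambda^2=2\log(2q/\alpha)$ and
$$\widehat J_\alpha=\big\{j:\max(|T^{(1)}_j|,|T^{(2)}_j|)>\lambda\big\}.$$
Equivalently, $\widehat J_\alpha$ is the union of the supports of two adaptive Lasso [20] solutions. These minimize $\frac12\|T^{(l)}-v\|^2+\lambda^2\sum_j|v_j|/|T_j^{(l)}|$ over $v$, for $l=1,2$.

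### 4.3. Estimating the coefficients

Take $t=\omega$ if $\nu\ge4$, and $t=4\omega\sqrt L$ if $\nu<4$. Define
$$F(u)=P(|e^u\varepsilon+\omega g|>t),\qquad M(\beta)=E\{zF(z^{\mathrm T}\beta/2)\},\qquad \widehat M=\frac1n\sum_{i:|w_i|>t}z_i, \tag{4}$$
where $\omega$ is held fixed in the probability and the expectation. Let $\widehat\beta$ minimize $\|\widehat M-M(\cdot)\|$ over $\mathcal B_k$. The map $M$ is radial. So one keeps the $k$ largest entries of $\widehat M$, projects onto a ball, and inverts one increasing scalar function.

## 5. Applications

### 5.1. Student errors

Fix $q$, $k\le q/2$ and $b$. By Theorems 3.1 and 3.2, uniformly consistent selection is possible if and only if $N\to\infty$. Table 1 restates this condition in terms of $n-p$, where $u\gg v$ means $u/v\to\infty$. The logarithm $L$ may be replaced by $\log n$ because $L\asymp\log n$ near each threshold.

**Table 1.** Necessary and sufficient residual degrees of freedom.

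| Errors | Condition |
|---|---|
| normal, or $t_\nu$ with $\nu\ge4$ | $n-p\gg n^{1/2}$ |
| $t_\nu$ with $2<\nu<4$ | $n-p\gg n^{1-2/\nu}\log n$ |
| $t_2$ | $n-p\gg\log^2n$ |
| $t_\nu$ with $\nu<2$, including Cauchy | $n-p\gg\log n$ |

By Theorem 3.3, a selector based on a Wilcoxon statistic of the form (2) fails in every row once $n-p=o(\sqrt n)$.

### 5.2. Contaminated normal errors

The simulations in [5] contaminate normal covariates with $t_3$ and $t_5$ variables. Suppose instead that the errors are contaminated in this way, with any fixed positive proportion. Contamination by $t_5$ leaves the threshold at $n^{1/2}$. Contamination by $t_3$ lowers it to $n^{1/3}\log n$.

## 6. Discussion

Under A1–A3, the quantity (3) plays the role of the sample size for selecting and estimating the dispersion coefficients. When $p/n\to1$ and $\nu<4$, it is of larger order than under normal errors. The gain is attained by using only the most extreme pseudo-residuals.

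The results have limits. The constants are not sharp, and the tail index is fixed. The mean is an unrestricted nuisance, so we say nothing about selecting its variables, and prior bounds on $\theta$ could make the problem easier. The upper bounds use the independence of the two Gaussian designs. Shared covariates, other links and adversarial outliers are not covered.

## References

[1] Nelder JA, Wedderburn RWM. Generalized linear models. J R Stat Soc Ser A. 1972;135:370–384.

[2] Smyth GK. Generalized linear models with varying dispersion. J R Stat Soc Ser B. 1989;51:47–60.

[3] Xu D, Zhang Z, Wu L. Variable selection in high-dimensional double generalized linear models. Stat Pap. 2014;55:327–347.

[4] Antoniadis A, Gijbels I, Lambert-Lacroix S, Poggi JM. Joint estimation and variable selection for mean and dispersion in proper dispersion models. Electron J Stat. 2016;10:1630–1676.

[5] Nguelifack BM, Kemajou-Brown E. Robust rank-based variable selection in double generalized linear models with diverging number of parameters under adaptive Lasso. J Stat Comput Simul. 2019. doi:10.1080/00949655.2019.1607346.

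[6] Daye ZJ, Chen J, Li H. High-dimensional heteroscedastic regression with an application to eQTL data analysis. Biometrics. 2012;68:316–326.

[7] Kolar M, Sharpnack J. Variance function estimation in high-dimensions. In: Proc Int Conf Mach Learn; 2012.

[8] Li Z, Yao J. Testing for heteroscedasticity in high-dimensional regressions. Econom Stat. 2019;9:122–139.

[9] Zhou J, Venkataramanan R, Zou H. Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. 2026. arXiv:2610.20798.

[10] Verbyla AP. Modelling variance heterogeneity: residual maximum likelihood and diagnostics. J R Stat Soc Ser B. 1993;55:493–508.

[11] Azizyan M, Krishnamurthy A, Singh A. Extreme compressive sampling for covariance estimation. IEEE Trans Inf Theory. 2018;64:7613–7635.

[12] Ramesh L, Murthy CR, Tyagi H. Sample-measurement tradeoff in support recovery under a subgaussian prior. 2019. arXiv:1912.11247.

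[13] Gribonval R, Cevher V, Davies ME. Compressible distributions for high-dimensional statistics. IEEE Trans Inf Theory. 2012;58:5016–5034.

[14] Wojtaszczyk P. Stability and instance optimality for Gaussian measurements in compressed sensing. Found Comput Math. 2010;10:1–13.

[15] Foucart S, Rauhut H. A mathematical introduction to compressive sensing. New York: Birkhäuser; 2013.

[16] Javanmard A, Montanari A. Confidence intervals and hypothesis testing for high-dimensional regression. J Mach Learn Res. 2014;15:2869–2909.

[17] Li KC. Sliced inverse regression for dimension reduction. J Am Stat Assoc. 1991;86:316–327.

[18] Einmahl JHJ, de Haan L, Zhou C. Statistics of heteroscedastic extremes. J R Stat Soc Ser B. 2016;78:31–51.

[19] Aras E, Lee KY, Pananjady A, Courtade TA. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In: Proc IEEE Int Symp Inf Theory; 2019.

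[20] Zou H. The adaptive lasso and its oracle properties. J Am Stat Assoc. 2006;101:1418–1429.

[21] Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford: Oxford University Press; 2013.

[22] Chen LHY, Goldstein L, Shao QM. Normal approximation by Stein's method. Heidelberg: Springer; 2011.

## Appendix. Preliminaries and proofs

### A.1. Preliminaries

Put $u_i=z_i^{\mathrm T}\beta/2$, so that $\eta_i=e^{u_i}\varepsilon_i$. The $u_i$ are i.i.d. centred normal with variance at most $R^2/4$. For $\nu<\infty$, uniformly in $\beta$,

$$P(|\eta_i|>t)\asymp t^{-\nu},\qquad t\ge1. \tag{5}$$

Let $A_1,\dots,A_n$ be the columns of $A$, and let $Y=A\eta$.

**Removing the mean.** Give $\theta$ the prior $N(0,\rho^2I_p)$. The response is a function of $(X,A,Y,\widehat\theta)$, where $\widehat\theta=\theta+(X^{\mathrm T}X)^{-1}X^{\mathrm T}\eta$. As $\rho\to\infty$, the total variation distance between $(X,A,Z,\eta,\widehat\theta)$ and $(X,A,Z,\eta,\theta)$ tends to zero for each $\beta$. Given $A$, the pair $(X,\theta)$ is independent of $(Z,\eta)$, so it can be simulated without knowing $\beta$. Hence lower bounds on error probabilities over finitely many $\beta$ need only be proved for randomized rules based on $(A,Z,Y)$. We write $P_\beta$ for the law of this triple.

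**The score.** Let $\psi(x)=-1-xf'(x)/f(x)$. This function is even, satisfies $E\psi(\varepsilon)=0$, and is bounded if $\nu<\infty$.

The conditional density $\mathsf p(Y\mid A,u)$ is, up to a factor depending on $A$, the integral of $\prod_ie^{-u_i}f(e^{-u_i}v_i)$ over $\{v:Av=Y\}$. It is positive and continuously differentiable in $u$. Differentiating under the integral gives

$$\frac{\partial}{\partial u_i}\log\mathsf p(Y\mid A,u)=h_i:=E\{\psi(\varepsilon_i)\mid A,u,Y\}. \tag{6}$$

The $h_i$ are identically distributed. Our main task is to bound their first two moments. When $\nu<2$ this needs the following bound on a mutual information.

**Lemma A.1:** *Let $\nu<2$. There is $\delta_0>0$ such that $I(\varepsilon_1;Y\mid A,u)\le C\delta$ whenever $\delta\le\delta_0$ and $m\ge L$.*

**Proof:** Put
$$T=(L/\delta)^{1/\nu},\qquad \kappa=nT^{-\nu}=m/L\ge1,\qquad K=\kappa T^2.$$
Note that $\log T\le CL$. Let $H(j)$ be the differential entropy of $\sum_{i\le j}\eta_iA_i$ given $(A,u)$, and let $n_1=\lceil n/2\rceil$. We show that

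$$H(n)\le\tfrac m2\log K+Cm,\qquad H(n_1)\ge\tfrac m2\log K-Cm. \tag{7}$$

This suffices. Indeed, $H(n)-H(n_1)=I(\varepsilon_{n_1+1},\dots,\varepsilon_n;Y\mid A,u)$. By independence and exchangeability, this is at least $\lfloor n/2\rfloor I(\varepsilon_1;Y\mid A,u)$.

*Upper bound.* Round $\eta_i$ to the nearest point $\bar\eta_i$ of $T\mathbb Z$. Consider the law with mass $1-T^{-\nu}$ at zero and mass proportional to $T^{-\nu}j^{-2}$ at $jT$ for $j\ne0$. Entropy is at most cross-entropy with this law, so (5) shows that $\bar\eta_i$ has Shannon entropy at most $CT^{-\nu}\log T$. The vector $\bar\eta$ therefore has entropy at most $Cm$.

Also $E(\eta_i-\bar\eta_i)^2\le E\min(\eta_i^2,T^2)\le CT^{2-\nu}$. So each coordinate of $A(\eta-\bar\eta)$ has second moment at most $CK$. Now $H(n)$ is at most the entropy of $\bar\eta$ plus the differential entropy of $A(\eta-\bar\eta)$. The Gaussian maximum entropy bound gives the first half of (7).

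*Lower bound.* Keep only the first $n_1$ coordinates of $\eta$ and columns of $A$. Let $\eta^*$ be an independent copy of $\eta$ given $u$, let $E^*$ and $P^*$ integrate over $\eta^*$ alone, and put $\Delta=\|\eta-\eta^*\|^2$.

By Lebesgue differentiation, almost surely,
$$\mathsf p(A\eta\mid A,u)=\lim_{t\downarrow0}\frac{P^*\{\|A(\eta-\eta^*)\|\le t\}}{\mathrm{vol}\{v\in\mathbb R^m:\|v\|\le t\}}.$$
Given $\eta$ and $\eta^*$, the vector $A(\eta-\eta^*)$ is $N(0,\Delta I_m)$. By Fatou's lemma, the average over $A$ of the left side is at most $E^*\Delta^{-m/2}$. Jensen's inequality then gives

$$H(n_1)\ge\tfrac m2\log K-E\log E^*(K/\Delta)^{m/2}. \tag{8}$$

For integers $l\ge0$, put $\lambda_l=4^lm/K=4^lL/T^2$ and
$$\xi_{il}=-\log E^*\exp\{-\lambda_l(\eta_i-\eta_i^*)^2\}\ge0,\qquad V_l=\sum_{i\le n_1}\xi_{il}.$$
Markov's inequality gives $P^*(\Delta\le4^{-l}K)\le e^{m-V_l}$. Hence
$$E^*(K/\Delta)^{m/2}\le1+\sum_{l\ge0}2^{(l+1)m}e^{m-V_l}\le1+2(2e)^m\exp\Big\{\sup_l(2lm-V_l)_+\Big\}.$$
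The last expectation in (8) is therefore at most $Cm+2m\sum_l l\,P(V_l<2lm)$. It remains to bound this series by a constant. We may restrict attention to $l\ge l_0$, for a large constant $l_0$.

Suppose first that $2^l\le T^2$, and put $t=2^{-l/4}T$. Then $t\ge T^{1/2}$ and $\lambda_lt^2\ge L$. If $u_i\le1$ and $|\eta_i|>t$, splitting according to whether $|\eta_i^*|\le t/2$ gives
$$e^{-\xi_{il}}\le e^{-L/4}+Ct^{-\nu}\le e^{-cL},$$
provided $\delta_0$ is small. The number of such indices $i$ is binomial with mean at least $cnt^{-\nu}=c\kappa2^{l\nu/4}$. The event $V_l<2lm$ forces this number below $Cl\kappa$, which is less than half its mean for $l\ge l_0$. Since $\kappa\ge1$, Chernoff's bound gives $P(V_l<2lm)\le\exp(-c2^{l\nu/4})$.

Suppose next that $2^l>T^2$, so that $\lambda_l\ge2^l$. Given $u_i$, the density of $\eta_i^*$ is at most $Ce^{-u_i}$. Hence, for $l\ge l_0$,
$$\xi_{il}\ge u_i+\tfrac12\log\lambda_l-C\ge u_i+l/4.$$
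If $\delta_0\le1/32$, the event $V_l<2lm$ forces $\sum_{i\le n_1}u_i<-n_1l/8$. This has probability at most $e^{-cl^2}$.

The series is thus bounded, and (7) follows. ∎

**Lemma A.2:** *Uniformly over $\|\beta\|\le R$,*
$$E|h_1|\le C\delta,\qquad nEh_1^2\le C(N+1).$$

**Proof:** *Step 1: a scalar channel.* Write $\varepsilon_i=\sqrt{W_i}\,g_i$, with $W_i$ constant in the normal case. Put
$$d_i=e^{2u_i}W_i,\qquad B=\sum_{i\ge2}d_iA_iA_i^{\mathrm T},\qquad s=e^{2u_1}A_1^{\mathrm T}B^{-1}A_1.$$
Given $A$, $u$ and $W_2,\dots,W_n$, the vector $Y$ equals $e^{u_1}\varepsilon_1A_1$ plus independent $N(0,B)$ noise. For inference on $\varepsilon_1$, this is equivalent to observing $\sqrt s\,\varepsilon_1+g$. For a function $\chi$ and a fixed $s$, define
$$\Gamma_j(\chi,s)=E\big|E\{\chi(\varepsilon)\mid\sqrt s\,\varepsilon+g\}\big|^j.$$
Jensen's inequality gives

$$E\big|E\{\chi(\varepsilon_1)\mid A,u,Y\}\big|^j\le E\,\Gamma_j(\chi,s),\qquad j=1,2. \tag{9}$$

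Let $\ell_x(v)=\cosh(\sqrt s\,xv)e^{-sx^2/2}$. For even $\chi$, the posterior mean of $\chi(\varepsilon)$ given the observation $v$ is $E\{\chi(\varepsilon)\ell_\varepsilon(v)\}/E\ell_\varepsilon(v)$. The denominator is the density of the observation relative to $N(0,1)$. A direct calculation gives

$$E\ell_x(g)=1,\qquad E\{\ell_x(g)\ell_{x'}(g)\}=\cosh(sxx'). \tag{10}$$

*Step 2: the first moment.* By (10), $E|\ell_x(g)-1|\le C\min(1,sx^2)$. Since $E\psi(\varepsilon)=0$, it follows that
$$\Gamma_1(\psi,s)\le CE\{|\psi(\varepsilon)|\min(1,s\varepsilon^2)\}.$$
Now $s\varepsilon_1^2=g_1^2v_1$, where $v_1=d_1A_1^{\mathrm T}B^{-1}A_1$ is independent of $g_1$. Also $|\psi(\varepsilon_1)|\le C(1+g_1^2)$. Hence $E|h_1|\le CE\{v_1/(1+v_1)\}$. But
$$\frac{v_1}{1+v_1}=d_1A_1^{\mathrm T}\Big(\sum_{i=1}^nd_iA_iA_i^{\mathrm T}\Big)^{-1}A_1.$$
This is one of $n$ exchangeable leverages whose sum is $m$, so its mean is $\delta$. The first claim follows.

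For the second claim, the bound $Eh_1^2\le E\psi(\varepsilon)^2$ suffices when $\delta$ is bounded below. We therefore assume $\delta\le\delta_0$, with $\delta_0$ small.

*Step 3: the size of $s$.* We construct an event $\mathcal E$ with $P(\mathcal E^c)\le C/n$ and

$$E(s^2\mathbf 1_{\mathcal E})\le Cs_0^2,\qquad s_0=\begin{cases}\delta,&\nu\ne2,\\ \delta/L,&\nu=2.\end{cases} \tag{11}$$

Let $l^*=0$ if $\nu\ne2$, and $l^*=\lfloor\frac12\log_2(1/\delta)\rfloor$ if $\nu=2$. There is $c_*>0$ such that $P(d_i\ge c_*2^l)\ge c2^{-l}$ for $0\le l\le l^*$.

This is clear for $l=0$. For $\nu=2$ it follows from $P(W>x)\ge c/x$ for $x\ge1$, which we now check. First, $P(W>x)\le P(\varepsilon^2>x)/P(g^2>1)\le C/x$ for all $x>0$. Therefore, for $x,K\ge1$,
$$\frac c{Kx}\le P(\varepsilon^2>Kx)\le P(W>x)+\frac C{Kx}E(g^2\mathbf 1\{g^2>K\}).$$
A large constant $K$ gives the lower bound.

Let $I_l=\{i\ge2:d_i\ge c_*2^l\}$. Let $\mathcal E$ be the event that $|I_l|\ge cn2^{-l}$ for all $l\le l^*$, with $c$ small. Since $n2^{-l}\ge\sqrt{nm}$, Chernoff's bound gives $P(\mathcal E^c)\le C/n$. On $\mathcal E$ we have $|I_l|\ge10m$ if $\delta_0$ is small.

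Put $B_l=\sum_{i\in I_l}A_iA_i^{\mathrm T}$. Given the $d_i$, the variable $A_1^{\mathrm T}B_l^{-1}A_1$ is a ratio of independent chi-square variables with $m$ and $|I_l|-m+1$ degrees of freedom. On $\mathcal E$, its conditional $L^2$ norm is at most $C2^l\delta$.

Finally, $B\succeq c_*\sum_{l\le l^*}2^{l-1}B_l$. Convexity of matrix inversion gives
$$A_1^{\mathrm T}B^{-1}A_1\le\frac C{(l^*+1)^2}\sum_{l\le l^*}2^{-l}A_1^{\mathrm T}B_l^{-1}A_1.$$
Minkowski's inequality and the independence of $u_1$ prove (11).

*Step 4: the second moment for $\nu\ge2$.* Let $s\le1$, so that $E\ell_\varepsilon(v)\ge Ee^{-\varepsilon^2/2}>0$. Let $\chi$ be even and vanish outside $[-T,T]$. Expanding the hyperbolic cosine in (10) gives

$$\Gamma_2(\chi,s)\le C\sum_{j\ge0}\frac{s^{2j}}{(2j)!}\{E\chi(\varepsilon)\varepsilon^{2j}\}^2\le C\Big[\{E\chi(\varepsilon)\}^2+s^2e^{sT^2}\{E|\chi(\varepsilon)|\varepsilon^2\}^2\Big]. \tag{12}$$

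Apply this to $\chi=\psi\mathbf 1_{[-T,T]}$, and use Jensen's inequality for $\psi-\chi$. Since $E\psi(\varepsilon)=0$,
$$\Gamma_2(\psi,s)\le CE\big(\psi(\varepsilon)^2\mathbf 1\{|\varepsilon|>T\}\big)+Cs^2e^{sT^2}\big\{E\big(|\psi(\varepsilon)|\varepsilon^2\mathbf 1\{|\varepsilon|\le T\}\big)\big\}^2.$$

For $\nu\ge4$, take $T^2=1/s$. Both terms are then at most $Cs^2$.

For $2\le\nu<4$, take $T^2=(1-\nu/4)\log(e/s)/s$. The first term is at most $CT^{-\nu}$. The second is at most $Cs^{1+\nu/4}\log^2(e/s)$, and $1+\nu/4>\nu/2$.

Thus $\Gamma_2(\psi,s)\le C\Lambda(s)$ for $s\le1$, where
$$\Lambda(s)=s^2\quad(\nu\ge4),\qquad \Lambda(s)=\{s/\log(e/s)\}^{\nu/2}\quad(2\le\nu<4).$$
The function $\Lambda$ is increasing, and $\Lambda(s)\le C\Lambda(s_0)(s/s_0)^2$ for $s_0\le s\le1$. Since $\Gamma_2(\psi,s)$ is bounded, we obtain
$$\Gamma_2(\psi,s)\le C\Lambda(s_0)\{1+(s/s_0)^2\}\qquad\text{for all }s>0.$$
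By (9) and (11), $Eh_1^2\le C\Lambda(s_0)+C/n$. Since $n\Lambda(s_0)\asymp N$, this is the claim.

*Step 5: the second moment for $\nu<2$.* Suppose first that $m\ge L$. Put $T=\delta^{-1/8}$ and $\mu=E\{\psi(\varepsilon)\mid|\varepsilon|\le T\}$, and let
$$\chi_1=(\psi-\mu)\mathbf 1_{[-T,T]},\qquad \chi_2=\psi-\mu-\chi_1.$$
Both functions are bounded by a constant. Moreover $E\chi_1(\varepsilon)=0$ and $\psi=\chi_1+\chi_2-E\chi_2(\varepsilon)$.

We have $\Gamma_2(\chi_1,s)\le Cs^2T^4$ for all $s$. This follows from (12) if $sT^2\le1$, and from boundedness otherwise. By (9) and (11), the contribution of $\chi_1$ to $Eh_1^2$ is at most $C\delta^{3/2}+C/n$.

The variable $\chi_2(\varepsilon)$ is non-zero with probability at most $C\delta^{\nu/8}\le e^{-cL}$. Hence $E\exp\{c'L\chi_2(\varepsilon)^2\}\le2$ for some $c'>0$. So $\chi_2(\varepsilon)-E\chi_2(\varepsilon)$ is sub-Gaussian with variance factor $C/L$.

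The transportation lemma [21, Lemma 4.18] says that if $V$ is sub-Gaussian with variance factor $v$ under $P$, then $(E_QV-E_PV)^2\le2v\,\mathrm{KL}(Q\|P)$. Take $Q$ to be the posterior law of $\varepsilon_1$ and average. Lemma A.1 gives
$$E\big[E\{\chi_2(\varepsilon_1)\mid A,u,Y\}-E\chi_2(\varepsilon)\big]^2\le\frac CL\,I(\varepsilon_1;Y\mid A,u)\le\frac{C\delta}L.$$
Since $\delta^{3/2}\le C\delta/L$, we conclude that $nEh_1^2\le C(m/L+1)$.

If $m<L$, add independent Gaussian rows to $A$ until their number $\bar m$ first satisfies $\bar m\ge\log(en/\bar m)$. This cannot decrease $Eh_1^2$. By minimality, $\bar m\le3\log(en/\bar m)$. The cases already treated then give $nEh_1^2\le C$. ∎

**Lemma A.3:** *Fix $\beta^0$ and $r>0$ with $\|\beta^0\|^2+r^2\le R^2$. There is a law $Q$ such that, for every $\beta^1\perp\beta^0$ with $\|\beta^1\|=r$,*
$$\mathrm{KL}(P_{\beta^0+\beta^1}\|Q)\le Cr^2(N+1).$$

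**Proof:** Put $\zeta=Z\beta^0$ and $\xi=Z\beta^1/r$, so that $u=(\zeta+r\xi)/2$. Obtain $Q$ from $P_{\beta^0+\beta^1}$ by redrawing independently the components of the $z_i$ orthogonal to $\beta^0$. The law of $(A,\zeta,Y)$ depends on $\beta^1$ only through $r$, and hence so does $Q$.

The components of the $z_i$ orthogonal to both $\beta^0$ and $\beta^1$ are independent of everything else. Therefore

$$\mathrm{KL}(P_{\beta^0+\beta^1}\|Q)=E\,\mathrm{KL}\{\mu\,\|\,N(0,I_n)\}, \tag{13}$$

where $\mu$ is the law of $\xi$ given $(A,\zeta,Y)$. The density of $\mu$ relative to $N(0,I_n)$ is proportional to $\mathsf p\{Y\mid A,(\zeta+r\xi)/2\}$. By (6), its logarithm has gradient $rh/2$, where $h=(h_1,\dots,h_n)^{\mathrm T}$.

The Gaussian logarithmic Sobolev inequality [21, Theorem 5.4] bounds $\mathrm{KL}\{\mu\|N(0,I_n)\}$ by half the $\mu$-mean of the squared norm of this gradient. So (13) is at most $r^2nEh_1^2/8$, and Lemma A.2 applies. ∎

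### A.2. Proof of Theorem 3.1

We use the following consequence of Fano's inequality. Suppose that $M\ge2$ laws can be distinguished with average error probability at most $1/10$, and that each has divergence at most $\bar K$ from a common $Q$. Then

$$\bar K\ge0.9\log M-0.33\ge0.4\log M. \tag{14}$$

(a) Let $\beta^0$ have its first $k-1$ entries equal to $b$ and the others zero. Let $\beta^1$ range over $b$ times the coordinate vectors with indices $k,\dots,q$. These $q-k+1\ge\max(2,\sqrt q)$ hypotheses lie in $\mathcal B_k(b)$ and have distinct supports. Their divergences (13) share a common value $\bar K\le Cb^2(N+1)$. By (14), $\bar K\ge0.2\log q$.

Next consider only the indices $k$ and $k+1$. Given $(A,\zeta,Y)$, the corresponding pair of columns of $Z$ has law $\mu\otimes N(0,I_n)$ under one hypothesis and $N(0,I_n)\otimes\mu$ under the other. Everything else has the same law under both.

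By Jensen's inequality, the Hellinger affinity of $\mu$ and $N(0,I_n)$ is at least $\exp[-\frac12\mathrm{KL}\{\mu\|N(0,I_n)\}]$. A second use of Jensen's inequality shows that the two hypotheses have affinity at least $e^{-\bar K}$. The sum of the two error probabilities is at least half the squared affinity. Thus $\alpha\ge e^{-2\bar K}/4$, which gives $\bar K\ge\frac16\log(1/\alpha)$.

Together, the two bounds on $\bar K$ prove (a).

(b) Put $D=k\log(eq/k)$. Take $k$ disjoint blocks of $\lfloor q/k\rfloor$ coordinates. In each block, set one coordinate to $\pm k^{-1/2}$ and the others to zero. The resulting unit vectors are words of length $k$ over an alphabet of size $d=2\lfloor q/k\rfloor$.

A Hamming ball of radius $k/8$ contains at most $e^{0.38k}d^{k/8}$ words. A greedy choice therefore yields $M\ge d^{0.3k}$ words with pairwise Hamming distances above $k/8$. Thus $M\ge2$, $\log M\ge cD$, and the pairwise Euclidean distances exceed $1/2$.

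Multiply these vectors by $r$, where $r^2=c'\min\{1,D/(N+1)\}$, and apply Lemma A.3 with $\beta^0=0$. For small $c'$, the vectors lie in $\mathcal B_k$ and (14) fails. So no estimator is within $r/4$ of the truth with probability above $9/10$ under all these hypotheses. ∎

### A.3. Proof of Theorem 3.2

Let $\sigma(v)$ be the Euclidean distance from $v$ to the set of vectors with at most $m_0$ non-zero entries. We use the following published result.

**Lemma A.4** ([14]; [15, Theorem 11.23])**:** *There are absolute positive constants $c_1,c_2,c_3,C_0$, with $c_3\le1$, for which the following holds. Let $A'$ be a standard Gaussian $m'\times n$ matrix, with $n\ge c_2m'$ and $m_0\le c_3m'/\log(en/m')$. Fix $v\in\mathbb R^n$. With probability at least $1-5e^{-c_1m'}$, the minimizer $\widehat v$ of $\|\cdot\|_1$ subject to $A'\widehat v=A'v$ satisfies $\|\widehat v-v\|\le C_0\sigma(v)$.*

Define
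$$\tau_*^2=\begin{cases}1/\delta,&\nu>2,\\ L/\delta,&\nu=2,\\ L^{-1}(L/\delta)^{2/\nu},&\nu<2.\end{cases}$$
Then $\tau_*\ge1$, and

$$N=n\tau_*^{-4}\quad(\nu\ge4),\qquad N=n(\tau_*^2L)^{-\nu/2}\quad(\nu<4). \tag{15}$$

The next lemma compares the pseudo-residuals with an i.i.d. sample.

**Lemma A.5:** *Suppose that $N\to\infty$. There is a deterministic set $\mathcal D$ of at most $C$ numbers, all in $[c\tau_*,C\tau_*]$, with the following property. For any measurable sets $E_\omega$ and any $x>0$,*

$$P\{(Z,w)\in E_\omega\}\le o(1)+\frac4{x^2}+2e^{x^2/2}\sum_{\omega'\in\mathcal D}P\{(Z,\eta+\omega'g)\in E_{\omega'}\}. \tag{16}$$

*The term $o(1)$ is uniform in $\theta$, $\beta$, $x$ and the sets.*

**Proof:** We have $m/L\ge N\to\infty$, so $m_0\asymp m/L$. Also $m_0\le n/2$. We first show that, with probability tending to one,

$$\sigma(\eta)^2\asymp m\tau_*^2. \tag{17}$$

Since $P(|\eta_i|>c)\ge3/4$ for small $c$, we have $\sigma(\eta)^2\ge cn$ with probability tending to one, for every $\nu$. If $\nu>2$, the law of large numbers gives $\sigma(\eta)^2\le\|\eta\|^2\le Cn$. This is uniform in $\beta$, because $\eta_i^2$ is stochastically dominated by the integrable variable $e^{R|g|}\varepsilon^2$. So (17) holds for $\nu>2$.

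Now let $\nu\le2$. Put
$$T_0=(L/\delta)^{1/\nu},\qquad \Xi(T)=\sum_i\min(\eta_i^2,T^2).$$
By (5), for $T\ge1$, $E\Xi(T)\asymp nT^{2-\nu}$ if $\nu<2$, and $E\Xi(T)\asymp n\log(eT)$ if $\nu=2$. Let $T=KT_0\ge1$ with $K$ fixed. Then $E\Xi(T)$ is of order $m\tau_*^2$, and
$$\frac{\operatorname{Var}\Xi(T)}{\{E\Xi(T)\}^2}\le\frac{T^2}{E\Xi(T)}\le\frac{CK^\nu L}m\to0.$$

For large $K$, with probability tending to one, at most $m_0$ of the $|\eta_i|$ exceed $T$. In that case $\sigma(\eta)^2\le\Xi(T)$.

For small $K$, we use $\sigma(\eta)^2\ge\Xi(T)-m_0T^2$ together with $m_0T^2\le CK^\nu E\Xi(T)\le E\Xi(T)/4$. If this small $K$ gives $KT_0<1$, then $\tau_*$ is bounded, and the bound $\sigma(\eta)^2\ge cn$ suffices. This proves (17).

Put $v=\eta-\tilde\eta$. Let $\widehat\eta$ be the minimizer in Step 2 of the algorithm. Since $\tilde\eta$ is its best $m_0$-term approximation,
$$\sigma(\eta)\le\|v\|\le\sigma(\eta)+2\|\widehat\eta-\eta\|.$$
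Lemma A.4 and (17) give $\|v\|^2\asymp m\tau_*^2$ with probability tending to one.

Condition on $(Z,\eta,A')$, and put $\bar v=v/\|v\|$ and $\chi=\|A''\bar v\|$. Then $\chi^2$ is chi-square with $m''$ degrees of freedom, and $\tau=\|v\|\chi/m''$. So $\omega\asymp\tau_*$ with probability tending to one. Let $\mathcal D$ be the set of powers of two in the corresponding interval.

Condition further on $A''\bar v$. The restriction of $A''$ to $\bar v^\perp$ is still standard Gaussian. Hence
$$\tilde\eta+\frac1{m''}A''^{\mathrm T}A''v=\eta+\tau(\kappa\bar v+g^\perp),\qquad\kappa=\frac{\chi^2-m''}{\chi},$$
where $g^\perp$ is standard normal on $\bar v^\perp$.

Thus $w-\eta$ is conditionally Gaussian. It is $N(0,\omega^2I)$ on $\bar v^\perp$, and independently $N(\tau\kappa,\omega^2-\tau^2)$ along $\bar v$. Its density relative to $N(0,\omega^2I_n)$ is at most
$$\omega(\omega^2-\tau^2)^{-1/2}e^{\kappa^2/2}\le2e^{\kappa^2/2}.$$
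Finally, Chebyshev's inequality gives $P(|\kappa|>x)\le P(\chi^2<m''/2)+4/x^2$. This proves (16). ∎

We now study the i.i.d. sample. Fix $\omega\in[c\tau_*,C\tau_*]$, and take $t$, $F$ and $M$ as in (4). Put $(\pi,\gamma)=(1,\omega^{-2})$ if $\nu\ge4$, and $\pi=\gamma=t^{-\nu}$ if $\nu<4$. By (15),

$$n\gamma^2/\pi\asymp N,\qquad n\pi\ge cN. \tag{18}$$

**Lemma A.6:** *For $\|\beta\|,\|\beta'\|\le R$, the vector $M(\beta)$ is a positive multiple of $\beta$, and*
$$|M_j(\beta)|\ge c\gamma|\beta_j|,\qquad\|M(\beta)-M(\beta')\|\ge c\gamma\|\beta-\beta'\|.$$
*If $w=\eta+\omega g$, then $P(|w_i|>t)\le C\pi$. Moreover, for every unit vector $v$ and every $x>0$,*

$$P\left[\,|v^{\mathrm T}\{\widehat M-M(\beta)\}|>C\left(\sqrt{\frac{\pi x}n}+\frac xn\right)\right]\le2e^{-x}. \tag{19}$$

**Proof:** Let $f_0$ be the standard normal density, and put
$$k_0(x)=\frac x\omega\left\{f_0\Big(\frac{t-x}\omega\Big)-f_0\Big(\frac{t+x}\omega\Big)\right\}\ge0.$$
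Then $F'(u)=Ek_0(e^u\varepsilon)\ge0$.

If $t=\omega$, then $k_0(x)\ge cx^2/\omega^2$ for $|x|\le1$. If $t=4\omega\sqrt L$, then $k_0(x)\ge ct/\omega$ on $[t,t+\omega]$. For $|u|\le1$, the variable $e^u\varepsilon$ falls in this interval with probability at least $c\omega t^{-\nu-1}$. In both cases, $F'(u)\ge c\gamma$ for $|u|\le1$.

Gaussian integration by parts gives $M(\beta)=\frac12E\{F'(z^{\mathrm T}\beta/2)\}\beta$. On the ball of radius $R$, the Jacobian of $M$ satisfies
$$\tfrac12E\{zz^{\mathrm T}F'(z^{\mathrm T}\beta/2)\}\succeq c\gamma E\big(zz^{\mathrm T}\mathbf 1\{|z^{\mathrm T}\beta|\le2\}\big)\succeq c\gamma I_q.$$
These two facts give the claims about $M$.

Next, $F(u)\le C\pi e^{4|u|}$. This is trivial for $\nu\ge4$. For $\nu<4$ it follows from
$$F(u)\le P(e^u|\varepsilon|>t/2)+P(|g|>2\sqrt L)\le Ce^{\nu u}t^{-\nu}+\delta^2$$
and $\delta^2\le CN/n\le C\pi$. Hence $P(|w_i|>t)\le C\pi$, and
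$$E\big(|v^{\mathrm T}z_i|^j\mathbf 1\{|w_i|>t\}\big)\le j!\,C^j\pi,\qquad j\ge2.$$
Bernstein's inequality [21, Theorem 2.10] gives (19). ∎

**Proof of Theorem 3.2.** (a) If $\beta_j=0$, the $j$th column of $Z$ is independent of $S_1$ and $S_2$. So $P(|T_j^{(l)}|>\lambda)\le e^{-\lambda^2/2}=\alpha/(2q)$. A union bound proves (a).

(b) Since $b\le R$, the hypothesis implies $N\to\infty$. By (a), only missed variables need to be controlled. By Lemma A.5, letting first $n\to\infty$ and then $x\to\infty$, it is enough to do this when $w=\eta+\omega g$ with $\omega\in\mathcal D$ fixed.

Take $l=1$ if $\nu\ge4$, and $l=2$ otherwise. By (18), $n\pi\to\infty$, so $|S_l|\le Cn\pi$ with probability tending to one. Also $\lambda^2\le Cn\pi$ if $C_1\ge1$.

Apply (19) with $x=\lambda^2/2$ to each coordinate vector. Outside an event of probability $\alpha$,
$$\max_j|\widehat M_j-M_j(\beta)|\le C\lambda\sqrt{\pi/n}.$$
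On these events, for large $C_1$, every $j\in J(\beta)$ satisfies
$$|T_j^{(l)}|=\frac{n|\widehat M_j|}{|S_l|^{1/2}}\ge\frac{cn\gamma b-C\lambda\sqrt{n\pi}}{\sqrt{Cn\pi}}\ge c'b\sqrt N-C'\lambda>\lambda.$$
This proves (b).

(c) Put $D=k\log(eq/k)\ge1$. If $D\ge N$, the bound $\|\widehat\beta-\beta\|\le2R$ suffices. Otherwise, by Lemma A.5, we may again take $w=\eta+\omega g$ with $\omega\in\mathcal D$ fixed.

Let $\Omega$ be the supremum of $v^{\mathrm T}\{\widehat M-M(\beta)\}$ over unit vectors $v$ with at most $2k$ non-zero entries. Take a $1/2$-net of the unit sphere on each such support. Together these nets have at most $e^{CD}$ points. Apply (19) with $x=KD$ and $K$ large. Since $D\le Cn\pi$,
$$P\big(\Omega>CK\sqrt{\pi D/n}\big)\le2e^{-K/2}.$$

The vector $d=M(\widehat\beta)-M(\beta)$ has at most $2k$ non-zero entries. By the definition of $\widehat\beta$,
$$\|d\|^2\le2d^{\mathrm T}\{\widehat M-M(\beta)\}\le2\|d\|\Omega.$$
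Lemma A.6 and (18) now give $\|\widehat\beta-\beta\|^2\le C\Omega^2/\gamma^2=O_p(D/N)$. ∎

### A.4. Proof of Theorem 3.3

The case $\beta=0$ is immediate. Otherwise put $r=\|\beta\|$, $\xi=Z\beta/r$ and $T=a^{\mathrm T}\xi$. Then $Z^{\mathrm T}a$ equals $T\beta/r$ plus an independent standard normal vector in $\beta^\perp$. So it suffices to compare $T$ with $g$.

By invariance, $a$ is a function of $(X,A,Y)$ and the auxiliary randomization. Given these, $\xi$ has a density relative to $N(0,I_n)$ proportional to $\mathsf p(Y\mid A,r\xi/2)$. By (6), the logarithm of this density has gradient $rh/2$.

For a Borel set $\mathcal A$, Stein's equation
$$v'(t)-tv(t)=\mathbf 1_{\mathcal A}(t)-P(g\in\mathcal A)$$
has a Lipschitz solution with $|v|\le2$ [22, Lemma 2.4]. Conditional integration by parts in the direction $a$ gives
$$P(T\in\mathcal A)-P(g\in\mathcal A)=E\{v'(T)-Tv(T)\}=-\frac r2E\{v(T)\,a^{\mathrm T}h\}.$$
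By the first bound of Lemma A.2, the modulus of the right side is at most
$$\frac{rK}{\sqrt n}\sum_{i=1}^nE|h_i|\le CKr\,\frac m{\sqrt n}.$$
Taking the supremum over $\mathcal A$ completes the proof. ∎
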